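\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\gap}{gap}

\begin{document}

\title{Spectral Gradient Filtering in the Kernel Regime: A Constant-Factor Barrier for Narrow Masks and a Negative Gain That Breaks It}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spectral gradient filtering counters client drift in Federated Learning (FL) by deleting the lowest frequencies of each flattened gradient. How much could a better mask or layout gain? We study this question for bias-free ReLU convolutional networks in the infinite-width kernel regime, with unit-norm pixels, at least two hidden layers, and an unfiltered input layer. Channel symmetry reduces every bounded symmetric linear filter fixed before initialization to one scalar and one small matrix per layer. This reduction yields a barrier. With $s$ taps per convolution, a mask that deletes a fraction $r<1/s$ of the directions keeps at least a fraction $(1-sr)/S_\star$ of the tangent kernel, on every dataset and at every depth. The constant $S_\star=3.908\ldots$ is optimal. For squared loss, full batches, full participation, and non-overshooting steps, a fixed mask therefore speeds up tuned FedAvg by at most $S_\star/(1-sr)$, and a Fourier mask reaches $3.69$ on an example. A negative low-frequency gain breaks the barrier. On a label-skewed instance with $K$ clients and $N$ samples, the masks above need $\Omega(N\log(1/\varepsilon))$ rounds, even if switched adaptively within a preset menu. A data-independent filter with negative gain needs only $O(K\log(1/\varepsilon))$.
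\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} Federated Learning, clients train a shared model on their own data and a server averages the results \cite{fedavg}. When label distributions differ, much of each local update serves only the client that computed it and cancels in the average. Proximal terms \cite{fedprox} and control variates \cite{scaffold} are the standard remedies for this client drift.

Yuan, Yang, Guo, Richt\'arik, and Lin \cite{sgf} recently proposed a different one. Their method, SpecGradFilter, flattens each layer's gradient and deletes the lowest $5\%$ of its Fourier coefficients. It reaches the accuracy of FedAvg in roughly a third to a quarter of the rounds, although the benefit disappears under some flattening orders. Their convergence theorem assumes that the filter retains a fraction $1-\rho$ of the gradient energy, and that it leaves heterogeneity at most $\delta_{\rm high}^2$. The theorem does not say which values of these constants a neural network permits. It therefore leaves open how much could be gained from other masks, other layouts, or the adaptive filters proposed there as future work.

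In this work, we approach the question through a symmetry: the order of the hidden channels is arbitrary. A filter that does not know the initial weights sees the channels in random order, so in a wide network only its average over these orders matters. Our main results concern plain ReLU convolutional networks in the kernel regime, under the assumptions of Section~\ref{sec:prelim}. The contributions are as follows:
\begin{itemize}
\item \emph{A reduction.} We compute the effect on training of every bounded symmetric linear filter from a preset menu. For small $r$, the Fourier mask acts as gradient centralization if the output axis precedes the input axis, and has almost no effect otherwise.
\item \emph{A sharp barrier.} With $s$ taps and ratio $r<1/s$, no mask shrinks the tangent kernel by more than a factor $S_\star/(1-sr)$, where $S_\star=3.908\ldots$ is optimal. For nonsingular kernels, this proves the retention assumption of \cite{sgf} near initialization. It also caps the heterogeneity reduction and the speedup of a fixed mask by the same factor.
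\item \emph{A filter beyond the barrier.} Subtracting up to $\pi$ times the mean of the gradient gives an unbounded speedup over all these masks on a family of label-skewed instances. It uses no data statistics and no extra communication.
\end{itemize}

\section{Related Work}

\subsection{Gradient Filtering under Data Heterogeneity}
Gradient centralization \cite{gc} subtracts the mean from the gradient of each output channel. GC-Fed \cite{gcfed} brings it to FL and proves a one-step improvement, assuming that the optimum lies in the retained subspace. SpecGradFilter \cite{sgf} uses a Fourier projection, and FedFFT \cite{fedfft} applies that projection to sharpness-aware perturbations. Each of these analyses gives a conditional guarantee for one filter. We instead bound the benefit of a whole class of filters, and we identify when the Fourier projection reduces to centralization.

\subsection{From Tangent Kernels to the Constant Mode}
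We use the neural tangent kernel \cite{ntk}, its convolutional form \cite{cntk,yang}, and the standard linearization of wide networks \cite{lee,lazy}. Kernel descriptions of FedAvg appear in \cite{su,jian}, and our round map is the one studied in \cite{su}.

It is well known that uncentered activations create a dominant constant mode \cite{schraudolph,freeze}. Existing remedies normalize with data statistics \cite{karakida,tct} or change the activation function \cite{dks}. We borrow the aim of cancelling this mode from those works. Our contribution is to determine how much of it a narrow mask can cancel, and to construct an indefinite gradient filter that cancels all of it.

\section{Understanding Spectral Filters via Channel Symmetry}

\subsection{Preliminaries}\label{sec:prelim}

\textbf{Network.} An image is a map $x:\Omega\to\R^{n_0}$ on a finite torus, with $\|x(p)\|=1$ for every $p$. There are $D\ge2$ hidden layers with $n_1=\dots=n_D=n$ channels, and $n_{D+1}=1$. Layer $l$ has a tap set $U_l\subset\Omega$ of size $s_l\le s$, with $U_D=\{0\}$, and weights $W_l\in\R^{n_{l+1}\times n_l\times s_l}$. Let $d_l$ be the number of these weights. With $h_0=x$ and $\phi(z)=\sqrt2\max(z,0)$, set
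\[
z_l(p)=\frac1{\sqrt{s_l\nu_l}}\sum_{u\in U_l}W_{l,u}h_l(p+u),\qquad h_{l+1}=\phi(z_l),
\]
where $\nu_0=1$ and $\nu_l=n$ for $l\ge1$. The initial weights $w^0$ are independent standard Gaussians. The prediction $f(w;x)$ is the spatial average of $z_D$, minus its value at $w^0$. Fully connected networks are the case $|\Omega|=s=1$.

\textbf{Training.} Each of $K\ge2$ clients holds $m=N/K$ samples, with loss
\[
F_k(w)=\frac1{2m}\sum_{(x,y)\in\mathcal D_k}(f(w;x)-y)^2,\qquad F=\frac1K\sum_kF_k.
\]
In each of $T$ rounds, every client takes $E$ steps $w\leftarrow w-\eta P\nabla F_k(w)$, and the server averages the resulting models. We let $n\to\infty$ with the data, $D$, $E$, and $T$ fixed. Random $o(1)$ terms tend to zero in probability.

\textbf{Filters.} A \emph{filter} $P$ applies a symmetric linear operator $P_l$ to the gradient of each layer $l\ge1$, and leaves the input layer unchanged. FedAvg is the case $P=I$. We call $P$ an \emph{$r$-mask} if
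\[
0\preceq P_l\preceq I,\qquad \tr(I-P_l)\le rd_l\qquad(1\le l\le D).
\]
Throughout, $0<r\le1/2$ and $sr<1$. The class contains the Fourier mask $P^{\rm high}$ of \cite{sgf} under every layout. It also contains soft masks, and every projector that deletes at most a fraction $r$ of the directions.

A \emph{menu} is a set of at most $\exp(n^{1/5})$ filters, chosen independently of $w^0$, whose norms are bounded uniformly in $n$. For example, all axis orders together with all per-layer cutoffs form a menu. Selection from a menu may depend on anything, including $w^0$.

\textbf{Kernels.} The ReLU correlation map \cite{cho} and its derivative are
\[
R(t)=tR'(t)+\frac{\sqrt{1-t^2}}\pi,\qquad R'(t)=\frac12+\frac{\arcsin t}\pi.
\]
Both have nonnegative Taylor coefficients that sum to one. Set $c_0=0$ and $c_{l+1}=R(c_l)$, so that $c_1=1/\pi$ and $c_l\uparrow1$.

Write $\xi=(x,p)$ for a training image and a position, and $\xi+u=(x,p+u)$. For a matrix $X$ indexed by such pairs, let $\av(X)\in\R^{N\times N}$ be its average over both positions. For $b\in\R^{U_l\times U_l}$, let
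\[
(\mathcal A_l^bX)(\xi,\xi')=\frac1{s_l}\sum_{u,u'\in U_l}b(u,u')X(\xi+u,\xi'+u').
\]
Put $\mathcal A_l=\mathcal A_l^I$, and let $\mathcal A_l^*$ use the opposite shifts. We write $\one$ for the all-ones matrix, $\odot$ for the entrywise product, and $R[\cdot]$ for entrywise application. The forward and backward kernels are
\begin{align*}
\Sigma_0(\xi,\xi')&=\langle x(p),x'(p')\rangle,&\Sigma_{l+1}&=R[\mathcal A_l\Sigma_l],\\
\Gamma_D&=\one,&\Gamma_l&=R'[\mathcal A_l\Sigma_l]\odot\mathcal A_{l+1}^*\Gamma_{l+1}.
\end{align*}
All of them are positive semidefinite with unit diagonal.

\subsection{Our Observation: A Filter Acts Through Two Averages}

Let $\Pi_l$ replace the entries of each output channel by their mean, so that gradient centralization is $I-\Pi_l$. Index the weights by output channel $o$, input channel $i$, and tap $u$. We associate with $P_l$ a scalar and an $s_l\times s_l$ matrix:
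\[
a_l=\frac{\tr(P_l\Pi_l)}{n_{l+1}},\qquad
b_l(u,u')=\frac1{n_{l+1}n}\sum_{o,i}P_l\big((o,i,u),(o,i,u')\big).
\]
The scalar $a_l$ is the gain on channel means, and $b_l$ describes the gain on fluctuations around them. They define the \emph{filtered kernel}
\begin{equation}\label{eq:kernel}
\Theta_P=\av(\Gamma_0\odot\mathcal A_0\Sigma_0)+\sum_{l=1}^D\av\Big(\Gamma_l\odot\Big[\frac{a_l}\pi\one+\mathcal A_l^{b_l}\Big(\Sigma_l-\frac1\pi\one\Big)\Big]\Big).
\end{equation}
The matrix $\Theta:=\Theta_I$ is the usual tangent kernel.

\begin{theorem}[Reduction of Linear Filters]\label{thm:reduce}
Fix a menu and a radius $C$. Uniformly over $P$ in the menu, training images $x,x'$, and $w,w'$ within distance $C$ of $w^0$,
\begin{equation}\label{eq:conv}
\langle\nabla f(w;x),P\nabla f(w';x')\rangle=\Theta_P(x,x')+o(1).
\end{equation}
Suppose that every local step uses a filter from the menu and a bounded step size, both possibly chosen adaptively. Then the residual vector $f(w)-y$ stays within $o(1)$ of the recursion that starts at $e=-y$, takes local steps
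\begin{equation}\label{eq:rec}
e\leftarrow e-\frac\eta m\Theta_PI_ke
\end{equation}
with the same choices, and averages at the server. Here $I_k$ projects onto the samples of client $k$.
\end{theorem}

For an $r$-mask, $I-b_l$ is positive semidefinite with trace at most $sr$. Hence
\begin{equation}\label{eq:ab}
0\le a_l\le1,\qquad (1-sr)I\preceq b_l\preceq I.
\end{equation}
When $sr$ is small, only $a_l$ can differ much from its FedAvg value. The flattening order determines whether it does.

\begin{corollary}[Flattening Orders]\label{cor:layout}
Let $1\le l<D$, and let $P_l=P^{\rm high}$ have fixed ratio $r$ under some order of the axes $[\mathrm{Out},\mathrm{In},\mathrm H,\mathrm W]$.
\begin{enumerate}
\item If $\mathrm{Out}$ precedes $\mathrm{In}$, then $a_l\to0$, as for gradient centralization.
\item If $\mathrm{In}$ precedes $\mathrm{Out}$, then $a_l\ge1-sr-o(1)$.
\item If the last axis is a channel axis, then $b_l\to(1-r)I$.
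\end{enumerate}
\end{corollary}

\textbf{A finite-width counterpart.} The same symmetry limits the uniform budget $\delta_{\rm high}^2$ of \cite{sgf} without any kernel approximation. For a layer $W$ and an orthogonal projector $P$, put
\[
\delta^2(P)=\sup_w\frac1K\sum_k\|P(\nabla_WF_k(w)-\nabla_WF(w))\|^2.
\]

\begin{proposition}[Any Width]\label{prop:finite}
Let $W\in\R^{n'\times n\times s}$, with $n,n'\ge2$, be a layer of any model with differentiable losses. Suppose that every pair of permutations of its two channel indices extends to a permutation of all parameters that preserves each $F_k$. Let $Z$ subtract the means over both channel indices. If $\bar r:=\frac{srnn'}{(n-1)(n'-1)}<1$, then every orthogonal projector $P$ that deletes at most a fraction $r$ of the directions satisfies
\[
\delta^2(P)\ge(1-\bar r)\,\delta^2(Z).
\]
\end{proposition}

The projector $Z$ itself deletes a fraction below $1/n+1/n'$. For $r\ge1/n+1/n'$, it is thus optimal up to the factor $1-\bar r$.

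\section{Methodology}

\subsection{The Constant-Mode View}
Define
\[
Y_l=\mathcal A_l\Sigma_l-c_l\one,\qquad V_l=\av(\Gamma_l\odot Y_l),\qquad M_l=\av(\Gamma_l).
\]
These matrices are positive semidefinite (Appendix~\ref{app:barrier}). By \eqref{eq:kernel}, the kernel of FedAvg and the limiting kernel of gradient centralization are
\begin{equation}\label{eq:split}
\Theta=\sum_{l=0}^DV_l+\sum_{l=1}^Dc_lM_l,\qquad
\Theta_{\rm GC}=\sum_{l=0}^DV_l+\sum_{l=1}^D\Big(c_l-\frac1\pi\Big)M_l.
\end{equation}
The terms $V_l$ vanish between images whose pixels are mutually orthogonal. The terms $M_l$ couple all images, and they let a client fit its majority label by shifting every prediction. Their weight $c_l$ tends to $1$ with depth, whereas deleting the channel mean removes only $1/\pi$.

\subsection{Realizations of the Negative-Gain Filter}
To remove the rest, we subtract more than the mean:
\begin{equation}\label{eq:star}
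P_l^\star=I-\pi c_l\Pi_l.
\end{equation}
The multipliers $\pi c_l$ are $1,\ 1.55,\ 1.90,\dots$ and tend to $\pi$. For $l\ge2$ the filter is indefinite, since it ascends along the channel means. Nevertheless $a_l=1-\pi c_l$ and $b_l\to I$, so its kernel tends to $\sum_lV_l$, which is positive semidefinite on every dataset.

\textbf{Fourier realization.} Flatten in the order $[\mathrm{Out},\mathrm H,\mathrm W,\mathrm{In}]$ and multiply the low band by $1-\lambda_l$, where
\[
\lambda_l=\frac{\pi c_l}{1+r(\pi c_l-1)}.
\]
Corollary~\ref{cor:layout} gives $a_l\to1-\lambda_l$ and $b_l\to(1-r\lambda_l)I$. For the output layer these limits are immediate. The coefficient of $M_l$ is then $(1-\lambda_l)/\pi+(1-r\lambda_l)(c_l-1/\pi)=0$. Since $r\lambda_l<1$, the limiting kernel is again a positive combination of the $V_l$.

\subsection{Theoretical Analysis}
We first bound what masks can achieve, and then separate them from the negative-gain filter. All proofs are in the appendices. Let
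\[
S_\star=1+\frac{1+g_0}{g_0+\sqrt{1-\pi^{-2}}-1}=3.908\ldots,\qquad g_0=\frac12+\frac1\pi\arcsin\frac1\pi.
\]

\begin{theorem}[Barrier for Masks]\label{thm:barrier}
For every depth $D\ge2$, every dataset, and every $r$-mask $P$,
\[
\gamma\,\Theta\preceq\Theta_P\preceq\Theta,\qquad \gamma=\frac{1-sr}{S_\star}.
\]
At depth $2$, the constant $\gamma$ cannot be replaced by any number larger than $(1-r)/S_\star$. It is therefore sharp for $s=1$, and sharp as $r\to0$ for every $s$.

If only the layers $l\ge j$ are filtered, where $j\ge2$, then $S_\star$ may be replaced by $\pi c_j/(\pi c_j-1)$. This value tends to $\pi/(\pi-1)\approx1.47$ as $j$ grows.
\end{theorem}

To express the barrier in rounds, call a step of client $k$ \emph{non-overshooting} if $\eta\|I_k\Theta_PI_k\|\le m$. This is the condition $\eta\le1/L$ for the filtered linearized loss, so a mask may use larger steps than FedAvg.

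With a fixed filter and step size, one round of \eqref{eq:rec} is a linear map. Its \emph{gap} is one minus its spectral radius, and determines the worst-case rate over labels. Let $\gap_E(P)$ be the supremum of the gap over non-overshooting step sizes, and let $\gap(P)=\sup_E\gap_E(P)$. The \emph{speedup} of $P$ is $\gap(P)/\gap(I)$.

\begin{corollary}[Retention, Heterogeneity, and Speedup]\label{cor:speed}
Suppose $\Theta\succ0$, and let $P$ be an $r$-mask from a menu.
\begin{enumerate}
\item If $P$ is a projector, then throughout any ball of fixed radius around $w^0$,
\[
\|Pg\|^2\ge(\gamma-o(1))\|g\|^2\qquad\text{for } g=\nabla F\text{ and for } g=\nabla F_k-\nabla F.
\]
\item The speedup is at most $1/\gamma$. Moreover, $\gap_E(P)\le(2/\gamma)\gap_E(I)$ for every $E$.
\item At depth $2$, there is a dataset on which a Fourier mask on layers $1$ and $2$ has speedup above $3.69$ for all large $n$.
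\end{enumerate}
\end{corollary}

\textbf{A label-skewed instance.} Fix $\beta\in[0,1)$ and orthonormal vectors $\mu_k,\zeta_{k,i}\in\R^{n_0}$. Client $k$ holds the spatially constant images
\[
x_{k,i}=\sqrt\beta\,\mu_k+\sqrt{1-\beta}\,\zeta_{k,i},\qquad 1\le i\le m.
\]
They all carry the label $y_k\in\{-1,1\}$, and both signs occur among the clients. This is the limiting geometry of a high-dimensional Gaussian mixture with one cluster per client. Let $\omega>0$ be the entry of $\Theta$ between two orthogonal constant images, which depends only on $D$.

\begin{theorem}[Negative Gain Breaks the Barrier]\label{thm:sep}
Let $e^T$ be the network's residual vector after $T$ rounds on this instance.
\begin{enumerate}
\item Suppose that each local step is non-overshooting and uses an $r$-mask from a menu. The masks and step sizes may be chosen adaptively for each client and step. Then, for every fixed $E$,
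\[
\|e^T\|_\infty\ge\Big(1-\frac\chi K\Big)^T-o(1),\qquad
\chi=\min\Big\{1,\ \frac{D+1}{\gamma\omega}\Big(\beta+\frac1m\Big)\Big\}.
\]
\item Either realization of the negative-gain filter achieves
\[
\|e^T\|_\infty=\Big(1-\frac1K\Big)^T+o(1)
\]
with $E=1$ and a step that is non-overshooting for its limiting kernel. With any smaller step, its rate tends to the same value as $E$ grows.
\end{enumerate}
No positive definite kernel has a gap above $1/K$ under non-overshooting steps.
\end{theorem}

\paragraph{Discussion}
For fixed $D$ and $sr$, reaching error $\varepsilon$ takes $\Omega(K\min\{m,1/\beta\}\log(1/\varepsilon))$ rounds with masks and $O(K\log(1/\varepsilon))$ rounds with negative gain. At $\beta=0$, the ratio grows linearly in the local sample size.

The multipliers in \eqref{eq:star} cannot be scaled up. Multiplying them by $\lambda>1$ makes the kernel entry between orthogonal images equal to $(1-\lambda)\omega<0$, so the kernel is indefinite on large orthogonal datasets.

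Restrictions on $D$ and $r$ are necessary for the barrier. At $D=1$, centralization already equals \eqref{eq:star}. At $r=1$, a mask can remove the constant mode by freezing all upper layers, which also discards $V_1,\dots,V_D$. In contrast, $P^\star$ alters one direction per output channel and keeps every $V_l$.

\section{Comparison with Reported Experiments}
We ran no experiments. The networks in \cite{sgf} are narrow and have normalization and skip connections, so the following comparison is only qualitative.

\textbf{Flattening order.} Number the axes $\mathrm{Out},\mathrm{In},\mathrm H,\mathrm W$ as $0,1,2,3$. On CIFAR-10, \cite{sgf} reports $58.4\%$ accuracy for FedAvg. The orders \texttt{0123}, \texttt{0231}, and \texttt{0312} give $76.6$--$78.1\%$. The orders \texttt{3210}, \texttt{1230}, \texttt{2130}, and \texttt{2310} give $55.9$--$56.6\%$. This is exactly the division made by Corollary~\ref{cor:layout}.

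\textbf{A testable prediction.} The explanation offered in \cite{sgf} is that the output axis should be near the outermost position. Corollary~\ref{cor:layout} suggests that what matters is its position relative to the input axis. The untested order \texttt{2301} should then help, and \texttt{1023} should help much less.

\section{Conclusion}
For plain ReLU networks in the kernel regime, a narrow spectral mask is essentially a way to set the gain on channel means. Masks keep this gain nonnegative. A fixed mask can therefore speed up non-overshooting FedAvg only by a constant factor, whereas a negative gain can do so by an unbounded one.

The analysis has three main limitations. First, apart from Proposition~\ref{prop:finite}, it does not cover feature learning, normalization layers, filtering of the input layer, or filters computed freely from the weights. Second, the largest speedup as $r\to0$ is located only between $3.69$ and $3.91$, although the kernel constant is exact. Third, negative gain need not help on every dataset. Its stability during feature learning is a natural next question.

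\appendices

\section{Proofs for the Reduction}

\subsection{Two Cited Results}
Define the rescaled backward vectors by $\delta_D=1$ and
\[
q_l(\xi)=\frac1{\sqrt{s_{l+1}n_{l+2}}}\sum_{u\in U_{l+1}}W_{l+1,u}^\top\delta_{l+1}(\xi-u),\qquad \delta_l=\phi'(z_l)\odot q_l.
\]
The gradient $G_l(x)=\nabla_{W_l}f(w;x)$ then has tap components
\begin{equation}\label{eq:grad}
G_l(x)_u=\frac1{|\Omega|\sqrt{s_l\nu_ln_{l+1}}}\sum_p\delta_l(x,p)\,h_l(x,p+u)^\top.
\end{equation}

\textbf{Fact 1} (the Master Theorem of \cite{yang}, applied to this network). At initialization, for $l<D$ and every polynomially bounded measurable function $\varphi$,
\[
\frac1n\sum_{i=1}^n\varphi\big((z_l(\xi)_i)_\xi,(q_l(\xi)_i)_\xi\big)\to\E\varphi(X,X')
\]
in probability. Here $X\sim\mathcal N(0,\mathcal A_l\Sigma_l)$ and $X'\sim\mathcal N(0,\mathcal A_{l+1}^*\Gamma_{l+1})$ are independent. The theorem applies because the output weights are centered, independent of the other weights, and used nowhere else.

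\textbf{Fact 2.} Let $H$ be a function on the permutations of $\{1,\dots,n\}$, and let $\tau_{ij}$ denote a transposition. If $\sum_{i<j}(H(\tau_{ij}\sigma)-H(\sigma))^2\le nB^2$ for all $\sigma$, then a uniform permutation satisfies
\[
\Pr(|H-\E H|>t)\le6e^{-t/(2B)}.
\]
This is the spectral-gap concentration inequality \cite[Theorem~3.3]{ledoux}, applied to the random transposition walk, whose gap is $2/n$ \cite{ds}.

\subsection{Concentration under Channel Permutations}

\begin{lemma}\label{lem:conc}
Let $G,G'\in\R^{n'\times n\times s}$ have norm at most $1$. Suppose that every slice obtained by fixing one channel index has norm at most $\epsilon$. Let $P$ be symmetric with $\|P\|\le1$, and let $\sigma$ permute the two channel indices independently and uniformly. Then $H=\langle\sigma G,P\sigma G'\rangle$ satisfies
\[
\Pr(|H-\E H|>t)\le12e^{-ct/\epsilon}
\]
for an absolute constant $c>0$.
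\end{lemma}

\begin{proof}
Swap slices $i$ and $j$ along one channel axis. This changes $\sigma G$ and $\sigma G'$ by tensors $\Delta$ and $\Delta'$ that are supported on those slices and have norm at most $3\epsilon$. In addition, $\|\Delta'\|^2\le4(\|(\sigma G')_i\|^2+\|(\sigma G')_j\|^2)$. The change in $H$ is
\[
\langle\Delta,P\sigma G'\rangle+\langle P\sigma G,\Delta'\rangle+\langle\Delta,P\Delta'\rangle.
\]
Each term has absolute value at most $6\epsilon(\|A_i\|^2+\|A_j\|^2)^{1/2}$, where $A$ is $P\sigma G'$, $P\sigma G$, and $\sigma G'$, respectively. Since $\|A\|\le1$, the hypothesis of Fact~2 holds along either axis with $B=18\epsilon$.

Apply Fact~2 to the first permutation with the second fixed. Then apply it to the conditional mean as a function of the second permutation, which inherits the hypothesis by Jensen's inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:reduce}}

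\emph{Step 1: concentration at initialization.} Fact~1, applied to second and fourth moments, shows that the hidden vectors $h_l,q_l,\delta_l$ have norm $O(\sqrt n)$ and entries $O(n^{1/4})$ with probability tending to one. By \eqref{eq:grad}, for $l\ge1$ the tensor $G_l(x)$ has norm $O(1)$, and its slices along any axis of length $n$ have norm $O(n^{-1/4})$.

Permute the channels of each hidden layer independently and uniformly. This preserves the law of $w^0$ and permutes the channel indices of $G_l(x)$. Condition on the unpermuted weights and apply Lemma~\ref{lem:conc}. For $l=D$, only the input axis is permuted and only the first half of its proof is needed. Since $\exp(n^{1/5}-ctn^{1/4})\to0$, a union bound shows that $\langle G_l(x),P_lG_l(x')\rangle$ is within $o(1)$ of its conditional mean for the whole menu.

\emph{Step 2: the conditional mean.} Let $J$ project onto the constant vectors in $\R^n$. For vectors $g,g'$ with empirical means $\bar g,\bar g'$ and empirical covariance $\operatorname{cov}(g,g')$,
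\[
\frac1n\E_\sigma(\sigma g)(\sigma g')^\top=\bar g\bar g'J+\operatorname{cov}(g,g')\frac{I-J}{n-1}.
\]
The matrices $(I-J)/(n-1)$ and $I/n$ differ by $2/n$ in trace norm. By Fact~1, the empirical means of $\delta_l$ tend to $0$ for $l<D$, and those of $h_l$ tend to $1/\sqrt\pi$ for $l\ge1$. Up to $o(1)$ in trace norm, the output and input factors of \eqref{eq:grad} therefore contribute
\[
\Gamma_l(\xi,\xi')\frac I{n_{l+1}}\qquad\text{and}\qquad\frac1\pi J+\Big(\Sigma_l(\xi+u,\xi'+u')-\frac1\pi\Big)\frac In.
\]
The first expression is exact for $l=D$. Take the trace of their tensor product against the $(u,u')$ block of $P_l$, sum over $u,u'$, divide by $s_l$, and average over positions. The terms with $J$ add up to $a_l/\pi$, and the terms with $I/n$ give $\mathcal A_l^{b_l}$. This is the $l$th term of \eqref{eq:kernel}, with error $o(1)\|P_l\|$. The term $l=0$ follows directly from Fact~1. Thus \eqref{eq:conv} holds at $w=w'=w^0$.

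\emph{Step 3: gradients are stable in the ball.} With probability tending to one, every $W_{l,u}^0$ has operator norm $O(\sqrt n)$. Forward induction then gives $\|z_l-z_l^0\|=O(1)$ uniformly in the ball. For any $\tau>0$, at most $O(\tau^{-2})$ coordinates with $|z_{l,i}^0|>\tau$ can change sign. Hence
\[
\frac1n\|(\phi'(z_l)-\phi'(z_l^0))\odot q_l^0\|^2\le\frac2n\sum_{i:\,|z_{l,i}^0|\le\tau}(q_{l,i}^0)^2+O(\tau^{-2}n^{-1/2}).
\]
By Fact~1, the right side is at most $2\tau+o(1)$. As $\tau$ is arbitrary, the left side is $o(1)$.

We also have $\|q_l-q_l^0\|=O(1+\|\delta_{l+1}-\delta_{l+1}^0\|)$. Backward induction from $\delta_D=1$ gives $\|\delta_l-\delta_l^0\|=o(\sqrt n)$ for $l<D$. By \eqref{eq:grad}, $\|\nabla f(w;x)-\nabla f(w^0;x)\|=o(1)$ uniformly in the ball. This proves \eqref{eq:conv}.

\emph{Step 4: the dynamics.} Along a segment, $f$ is piecewise polynomial, and backpropagation gives its derivative at all but finitely many points. Let $\mathsf J$ be the Jacobian of the predictions at $w^0$. Step~3 gives $f(w)=\mathsf J(w-w^0)+o(1)$ in every fixed ball.

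A local step therefore has length at most $C_1(1+\|w-w^0\|)$ with high probability, where $C_1$ does not depend on the radius. By induction, all iterates stay within distance $(1+C_1)^{TE}$ of $w^0$. In that ball, $\mathsf J(w-w^0)-y$ obeys \eqref{eq:rec} up to $o(1)$ per step, and it commutes with averaging. The number of steps is fixed, so the total error is $o(1)$. \qed

\subsection{Proof of Corollary~\ref{cor:layout}}
The number $a_l$ is the fraction of energy that the mask retains from the indicator of one output channel, averaged over channels.

Suppose that Out precedes In. The indicator has squared norm $ns_l$ and consists of at most $s_l$ intervals, so its cyclic difference has squared norm at most $2s_l$. By Parseval's identity, the fraction of its energy above angular frequency $\vartheta$ is at most $1/(2n\sin^2(\vartheta/2))$. The cutoff tends to $\pi r$, so $a_l\to0$.

Suppose that In precedes Out, and let $j\le s$ be the product of the lengths of the axes after Out. The indicator has period $nj$, with $j$ ones per period. Its spectrum lies on $nj$ equally spaced frequencies, each carrying at most a fraction $1/n$ of the energy. The mask deletes at most $rnj+O(1)$ of them, which proves the second claim.

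Finally, $P^{\rm high}$ is circulant. Its diagonal tends to $1-r$, and the Dirichlet kernel formula bounds its entries at cyclic distance $j\ge1$ by $1/(2j)$. If the last axis has length $n$, then distinct taps of the same channel pair lie at cyclic distance at least $n$. Hence $b_l\to(1-r)I$. \qed

\subsection{Proof of Proposition~\ref{prop:finite}}
Let $\bar P=\E_\sigma\sigma^\top P\sigma$. For fixed taps, an entry of $\bar P$ depends only on which channel indices coincide. Therefore $\bar P$ commutes with $Z=(I-J)\otimes(I-J)\otimes I$, and on the range of $Z$ it acts only on the taps, through a matrix $\bar b\preceq I$. Since $I-\bar P\succeq0$,
\[
(n-1)(n'-1)\tr(I-\bar b)\le\tr(I-\bar P)\le rsnn'.
\]
Thus $\bar b\succeq(1-\bar r)I$, and $\bar P\succeq(1-\bar r)Z$.

Fix $w$ and put $\Delta_k=\nabla_WF_k(w)-\nabla_WF(w)$. At a permuted copy of $w$, these tensors become $\sigma\Delta_k$. Averaging over the copies gives
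\[
\delta^2(P)\ge\frac1K\sum_k\langle\Delta_k,\bar P\Delta_k\rangle\ge\frac{1-\bar r}K\sum_k\|Z\Delta_k\|^2.
\]
Take the supremum over $w$. \qed

\section{Proofs for the Barrier}\label{app:barrier}

We use repeatedly that entrywise products of positive semidefinite matrices are positive semidefinite. The maps $\av$, $\mathcal A_l^*$, and $\mathcal A_l^b$ with $b\succeq0$ also preserve positive semidefiniteness.

The Taylor series of $R$ and $R'$ at $c_l$ have nonnegative coefficients and converge absolutely for increments of size at most $1-c_l$. If $Y_l\succeq0$, then its entries are bounded by its diagonal value $1-c_l$, and
\[
\Sigma_{l+1}-c_{l+1}\one=\sum_{j\ge1}\frac{R^{(j)}(c_l)}{j!}Y_l^{\odot j}\succeq0.
\]
Since $Y_0\succeq0$, induction shows that all $Y_l$, $V_l$, and $M_l$ are positive semidefinite. It also gives $\Sigma_l\succeq\frac1\pi\one$ for $l\ge1$.

In \eqref{eq:split}, centralization cancels $M_1$ completely. The main step is to show that the surviving terms still dominate it.

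\begin{lemma}\label{lem:m1}
$M_1\preceq g_0M_2+5V_1$.
\end{lemma}

\begin{proof}
Put $c=c_1$ and expand $R'(c+y)=\sum_jg_jy^j$, which agrees with the definition of $g_0$. We claim that $g_{j+1}\le5g_j$ for all $j$.

Let $k_j=(j+1)g_{j+1}$ be the coefficients of $R''(c+y)$. The identity $(1-t^2)R'''(t)=tR''(t)$ gives
\[
(1-c^2)(j+1)k_{j+1}=(2j+1)c\,k_j+j\,k_{j-1}\qquad(j\ge0),
\]
where $k_{-1}=0$. Hence $k_{j+1}\ge ck_j$. Substituting $k_{j-1}\le k_j/c$ then yields
\[
k_{j+1}\le\frac{2c+1/c}{1-c^2}\,k_j\le5k_j.
\]
Together with $g_1=R''(c)<1/2<g_0$, this proves the claim.

Comparing coefficients now gives $R'[c\one+Y_1]\preceq g_0\one+5Y_1\odot R'[c\one+Y_1]$. Multiply entrywise by $\mathcal A_2^*\Gamma_2$ to obtain
\[
\Gamma_1\preceq g_0\mathcal A_2^*\Gamma_2+5\,\Gamma_1\odot Y_1.
\]
Apply $\av$, which is invariant under shifts.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:barrier}}
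The kernel \eqref{eq:kernel} is monotone in $a_l$ and $b_l$, so \eqref{eq:ab} gives $(1-sr)\Theta_{\rm GC}\preceq\Theta_P\preceq\Theta$. Since $\pi c_2=g_0+\sqrt{1-\pi^{-2}}$, we have
\[
\frac{1+g_0}\pi=(S_\star-1)\Big(c_2-\frac1\pi\Big).
\]
Also $5/\pi<S_\star-1$, and $c_l\ge c_2$ for $l\ge2$. Lemma~\ref{lem:m1} therefore gives
\[
\Theta-\Theta_{\rm GC}=\frac1\pi\sum_{l=1}^DM_l\preceq\frac5\pi V_1+\frac{1+g_0}\pi\sum_{l=2}^DM_l\preceq(S_\star-1)\Theta_{\rm GC}.
\]
This proves the main inequality.

A filtered layer $l\ge j\ge2$ contributes at least $(1-sr)(V_l+(c_l-1/\pi)M_l)$. This dominates $(1-sr)(1-1/(\pi c_j))(V_l+c_lM_l)$, which proves the last claim of the theorem.

\emph{Sharpness.} On spatially constant images, $\Theta_P(x,x')=\theta_P(\langle x,x'\rangle)$, where
\begin{equation}\label{eq:scalar}
\theta_P(t)=tB_0(t)+\sum_{l=1}^DB_l(t)\Big[\frac{a_l}\pi+\bar b_l\Big(R_l(t)-\frac1\pi\Big)\Big].
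\end{equation}
Here $R_l$ is the $l$-fold iterate of $R$, $B_l=\prod_{j=l}^{D-1}R'\circ R_j$, and $\bar b_l=s_l^{-1}\sum_{u,u'}b_l(u,u')$.

Take $D=2$, and apply $P^{\rm high}$ to layers $1$ and $2$ in the order $[\mathrm{Out},\mathrm H,\mathrm W,\mathrm{In}]$. Then $a_l\to0$ and $\bar b_l\to1-r$, so
\[
\frac{\theta_P(0)}{\theta_I(0)}\to\frac{(1-r)(c_2-c_1)}{c_2+c_1g_0}=\frac{1-r}{S_\star}.
\]
On $N$ orthonormal constant images, the mean entry of $\Theta_P$ is $\theta_P(0)+O(1/N)$. Testing the matrix inequality on the all-ones vector and letting $N\to\infty$ proves sharpness. \qed

The same test shows that every $r$-mask, at any depth $D\ge2$, satisfies
\begin{equation}\label{eq:const}
\theta_P(0)\ge\gamma\,\theta_I(0)=\gamma\omega.
\end{equation}

\subsection{Proof of Corollary~\ref{cor:speed}}
\emph{Part 1.} Each vector in question has the form $g=\sum_iv_i\nabla f(w;x_i)$. By \eqref{eq:conv}, $\|Pg\|^2=v^\top\Theta_Pv+o(1)\|v\|^2$, and likewise for $P=I$. The claim follows from Theorem~\ref{thm:barrier} and $\Theta\succ0$.

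\emph{Part 2.} Let $\Lambda_P=\sum_kI_k\Theta_PI_k$. Unrolling \eqref{eq:rec} shows that one round multiplies $e$ by $I-\Theta_PQ_P/K$, where
\[
Q_P=\frac\eta m\sum_{j=0}^{E-1}\Big(I-\frac\eta m\Lambda_P\Big)^j.
\]
Put $\tau=\eta E/m$. For $0\le t\le1$ we have $\frac{Et}{1+Et}\le1-(1-t)^E\le\min\{1,Et\}$. Applying these bounds to the eigenvalues of $\frac\eta m\Lambda_P$ gives
\begin{equation}\label{eq:Q}
Q_P^{-1}\succeq\Lambda_P,\qquad \tfrac12(\Lambda_P+\tau^{-1}I)\preceq Q_P^{-1}\preceq\Lambda_P+\tau^{-1}I.
\end{equation}
By Cauchy--Schwarz, $\Theta_P\preceq K\Lambda_P$, so the eigenvalues of $\Theta_PQ_P/K$ lie in $(0,1]$. The gap is the smallest of them, namely $\min_v v^\top\Theta_Pv/(Kv^\top Q_P^{-1}v)$. Letting $E\to\infty$ in \eqref{eq:Q} yields
\begin{equation}\label{eq:gap}
\gap(P)=\min_{v\ne0}\frac{v^\top\Theta_Pv}{K\,v^\top\Lambda_Pv}.
\end{equation}
Since $\Theta_P\preceq\Theta$ and $\Lambda_P\succeq\gamma\Lambda_I$, the speedup is at most $1/\gamma$.

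For fixed $E$, compare $P$ at step size $\eta$ with FedAvg at step size $\gamma\eta$, which is also non-overshooting. By \eqref{eq:Q},
\[
Q_I^{-1}\preceq\Lambda_I+(\gamma\tau)^{-1}I\preceq\gamma^{-1}(\Lambda_P+\tau^{-1}I)\preceq2\gamma^{-1}Q_P^{-1}.
\]
This gives the factor $2/\gamma$.

\emph{Part 3.} Use the mask and the data from the sharpness proof. Then $\Theta_P=\alpha_PI+\theta_P(0)\one$, where $\alpha_P=\theta_P(1)-\theta_P(0)$. A vector that is constant on each client and sums to zero minimizes the numerator of \eqref{eq:gap} and maximizes its denominator. Hence
\[
\gap(P)=\frac{\alpha_P}{K(\alpha_P+m\theta_P(0))}.
\]
By \eqref{eq:scalar}, $\alpha_I=3-c_2-c_1g_0=2.314\ldots$, and $\lim_n\alpha_P\ge(1-r)(\alpha_I-(1-g_0)/\pi)$. As $n\to\infty$ and then $m\to\infty$, the speedup tends to at least
\[
S_\star\Big(1-\frac{1-g_0}{\pi\alpha_I}\Big)=3.695\ldots
\]
A sufficiently large $m$ gives the required dataset. \qed

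\section{Proof of Theorem~\ref{thm:sep}}
By \eqref{eq:scalar}, the residuals of \eqref{eq:rec} remain constant on each client. Write $e_k$ for the common value on client $k$. A step of that client lowers its own residual by $\eta(\theta_P(0)+\kappa_P)e_k$ and every other residual by $\eta\theta_P(0)e_k$, where
\[
\kappa_P=\frac1m\big(\theta_P(1)-\theta_P(0)\big)+\frac{m-1}m\big(\theta_P(\beta)-\theta_P(0)\big).
\]
For the kernels considered below, each diagonal block has nonnegative entries and constant row sums. A step is thus non-overshooting exactly when $\eta(\theta_P(0)+\kappa_P)\le1$.

\emph{Part 1.} By \eqref{eq:const}, all step sizes are at most $1/(\gamma\omega)$. Theorem~\ref{thm:reduce} therefore applies, and it suffices to treat \eqref{eq:rec} for an arbitrary sequence of masks and step sizes.

For an $r$-mask, $\theta_P$ has nonnegative Taylor coefficients and $\theta_P(1)\le D+1$. Convexity gives $0\le\kappa_P\le(D+1)(\beta+1/m)$. With \eqref{eq:const}, this implies
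\[
\kappa_P\le\chi\,(\theta_P(0)+\kappa_P).
\]
A client's own residual never changes sign during its local phase. Over the whole phase, client $k$ therefore lowers its own residual by $\psi_ke_k$ and all others by $\psi_k'e_k$, where
\[
0\le\psi_k'\le\psi_k\le1,\qquad \psi_k-\psi_k'\le\chi.
\]
After averaging, the new residuals are
\[
e_k^+=e_k-\frac1K\Big(\psi_ke_k+\sum_{i\ne k}\psi_i'e_i\Big).
\]
Let $e_k$ and $e_j$ be the largest and smallest residuals, and suppose that $e_k\ge0\ge e_j$. Each of the $K$ terms in the bracket is at most $e_k$, so $e_k^+\ge0$. Symmetrically, $e_j^+\le0$. Moreover,
\[
e_k^+-e_j^+=e_k-e_j-\frac{(\psi_k-\psi_k')e_k-(\psi_j-\psi_j')e_j}K\ge\Big(1-\frac\chi K\Big)(e_k-e_j).
\]
Initially the extreme residuals are $\pm1$. By induction, the range of the residuals after $T$ rounds is at least $2(1-\chi/K)^T$, which proves the bound.

\emph{Part 2.} For either realization, the limiting function $\theta_P$ is a positive combination of the series $B_l(t)(R_l(t)-c_l)$. Each has nonnegative coefficients and vanishes at $0$. Thus $\theta_P(0)=0$ and $\kappa_P>0$, and one round multiplies every residual by
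\[
1-\frac{1-(1-\eta\kappa_P)^E}K.
\]
This equals $1-1/K$ for $\eta=1/\kappa_P$, and it tends to $1-1/K$ as $E\to\infty$ for any smaller $\eta>0$. Theorem~\ref{thm:reduce} transfers the conclusion to the network.

Finally, the derivation of \eqref{eq:gap} holds for every positive definite kernel. Taking $v$ supported on one client shows that the gap is at most $1/K$. \qed

\begin{thebibliography}{99}
\bibitem{fedavg} B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' AISTATS, 2017.
\bibitem{fedprox} T. Li et al., ``Federated optimization in heterogeneous networks,'' MLSys, 2020.
\bibitem{scaffold} S. P. Karimireddy et al., ``SCAFFOLD: Stochastic controlled averaging for federated learning,'' ICML, 2020.
\bibitem{sgf} L. Yuan, Y. Yang, D. Guo, P. Richt\'arik, and Z. Lin, ``SpecGradFilter: A spectral gradient filtering framework for taming federated heterogeneity,'' arXiv:2607.04189, 2026.
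\bibitem{gc} H. Yong, J. Huang, X. Hua, and L. Zhang, ``Gradient centralization: A new optimization technique for deep neural networks,'' ECCV, 2020.
\bibitem{gcfed} J. Seo, F. O. Catak, C. Rong, K. Hong, and M. Kim, ``GC-Fed: Gradient centralized federated learning with partial client participation,'' arXiv:2503.13180, 2025.
\bibitem{fedfft} L. Yuan, Y. Yang, and D. Guo, ``FedFFT: Taming client drift in federated SAM via spectral perturbation filtering,'' arXiv:2607.04170, 2026.
\bibitem{ntk} A. Jacot, F. Gabriel, and C. Hongler, ``Neural tangent kernel: Convergence and generalization in neural networks,'' NeurIPS, 2018.
\bibitem{cntk} S. Arora et al., ``On exact computation with an infinitely wide neural net,'' NeurIPS, 2019.
\bibitem{yang} G. Yang, ``Tensor programs II: Neural tangent kernel for any architecture,'' arXiv:2006.14548, 2020.
\bibitem{lee} J. Lee et al., ``Wide neural networks of any depth evolve as linear models under gradient descent,'' NeurIPS, 2019.
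\bibitem{lazy} L. Chizat, E. Oyallon, and F. Bach, ``On lazy training in differentiable programming,'' NeurIPS, 2019.
\bibitem{su} L. Su, J. Xu, and P. Yang, ``A non-parametric view of FedAvg and FedProx: Beyond stationary points,'' arXiv:2106.15216, 2021.
\bibitem{jian} L. Jian and D. Liu, ``Widening the network mitigates the impact of data heterogeneity on FedAvg,'' arXiv:2508.12576, 2025.
\bibitem{schraudolph} N. N. Schraudolph, ``Centering neural network gradient factors,'' in \emph{Neural Networks: Tricks of the Trade}, Springer, 1998.
\bibitem{freeze} A. Jacot, F. Gabriel, F. Ged, and C. Hongler, ``Order and chaos: NTK views on DNN normalization, checkerboard and boundary artifacts,'' arXiv:1907.05715, 2019.
\bibitem{karakida} R. Karakida, S. Akaho, and S. Amari, ``The normalization method for alleviating pathological sharpness in wide neural networks,'' NeurIPS, 2019.
\bibitem{tct} Y. Yu, A. Wei, S. P. Karimireddy, Y. Ma, and M. I. Jordan, ``TCT: Convexifying federated learning using bootstrapped neural tangent kernels,'' arXiv:2207.06343, 2022.
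\bibitem{dks} J. Martens et al., ``Rapid training of deep neural networks without skip connections or normalization layers using Deep Kernel Shaping,'' arXiv:2110.01765, 2021.
\bibitem{cho} Y. Cho and L. K. Saul, ``Kernel methods for deep learning,'' NeurIPS, 2009.
\bibitem{ledoux} M. Ledoux, \emph{The Concentration of Measure Phenomenon}, AMS, 2001.
\bibitem{ds} P. Diaconis and M. Shahshahani, ``Generating a random permutation with random transpositions,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol. 57, pp. 159--179, 1981.
\end{thebibliography}

\end{document}
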